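\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Complexity of Minimizing a Smoothed Convex Function by Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Each stage of the successive smoothing method of Norkin, Pichler and Kozyriev minimizes an average $F_h$ of a function $F$ using values of $F$. If $F$ is convex and $L$-Lipschitz on $\R^n$ and the convex feasible set lies in a ball of radius $D$, their scheme reaches accuracy $\varepsilon$ with $O(nL^2D^2/\varepsilon^2)$ values. We show how far this estimate can be improved. Let $\sigma=h$ for Gaussian smoothing, $\sigma=h/\sqrt n$ for ball smoothing, and $M=\min\{L^2D^2/\varepsilon^2,\ n(1+L\sigma/\varepsilon)\}$. Up to logarithmic factors, $nM$ exact values suffice, and every randomized method needs that many when $M$ lies between an absolute constant and $e^{c\sqrt n}$. Thus $1/\varepsilon^2$ can be replaced by $1/\varepsilon$ without strong convexity, but in this range the $\ln(1/\varepsilon)$ dependence available for $F$ itself is impossible for $F_h$. The improvement needs a different gradient estimate. On a ball in a subspace of half the dimension, no method that observes only $N$ random central differences at feasible points, $n\le N\le e^{cn}$, improves the original rate by more than a power of $\ln N$.
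\end{abstract}

\section{Introduction}

Averaging a function over random perturbations of its argument is a standard tool of nonsmooth optimization \cite{DBW,NS,Shamir}. Usually the smoothing parameter $h$ is small, and the averaged function $F_h$ is only a means of minimizing $F$. In the successive smoothing method of Norkin, Pichler and Kozyriev \cite{NPK}, the parameter starts large, and minimizing $F_h$ is the task of a whole stage.

For a convex $L$-Lipschitz function and a convex compact set $X\subset\{\|x\|\le D\}$, Theorems 2 and 3 of \cite{NPK} estimate the cost of such a stage. After $T$ projected steps, each using $K$ central differences in random directions, the averaged point satisfies
\begin{equation}\label{source}
\E F_h(\bar x_T)-\min_X F_h=O\Big(LD\sqrt{(1+n/K)/T}\Big).
\end{equation}
For $K\le n$ this gives accuracy $\varepsilon$ with $O(nL^2D^2/\varepsilon^2)$ function values, whatever $h$ is.

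For minimizing $F$ itself, the limits of such estimates are now understood. Shamir \cite{Shamir} obtained the same bound, and Protasov's method \cite{Protasov} needs only $O(n^2\ln n\,\ln(LD/\varepsilon))$ values. Lower bounds were first proved for stochastic objectives \cite{DJWW}. For exact values, Kerger \cite{Kerger} proved a nearly quadratic bound for deterministic methods. Zhang, Zhang, Qi and Lin \cite{ZZQL} proved that randomized methods need $n\min\{L^2D^2/\varepsilon^2,n\}$ values, up to a logarithm.

These results do not determine the cost of minimizing $F_h$. The exact-value lower bounds stop growing at $n^2$. The linearly convergent methods do not apply, since each value of $F_h$ is an $n$-dimensional integral. The $1/\varepsilon^2$ lower bounds of stochastic programming do not apply either, since here all the random functions are translates of one convex function. At high accuracy this leaves the whole interval between $n^2$ and $nL^2D^2/\varepsilon^2$.

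In this paper we close the gap up to logarithms. Put $\sigma=h$ for the Gaussian kernel, $\sigma=h/\sqrt n$ for the ball kernel, and
\begin{equation}\label{M}
M=\min\Big\{\frac{L^2D^2}{\varepsilon^2},\ n\Big(1+\frac{L\sigma}{\varepsilon}\Big)\Big\}.
\end{equation}
We show that the cost is $nM$ values. The lower bound requires $M_0\le M\le e^{c\sqrt n}$, with absolute constants $M_0$ and $c$. In particular, the new term $n^2L\sigma/\varepsilon$ is both necessary and sufficient in that range.

First, we bound the variance of a random increment of $F$ by the convexity gap of $F_h$, with a constant independent of $n$ and $D$. This is a Bernstein condition in the sense of \cite{BM}. It is akin to the variance inequalities for Kantorovich potentials of Delalande and M\'erigot \cite{DM}.

Next, we exploit this inequality in a soft version of the center of gravity method \cite{Levin}. Exponential weights and quadratic surrogate losses are borrowed from online optimization \cite{HAK,EK}. The use of short differences at a random point to obtain a subgradient follows \cite{LSV}. Our surrogate is flat on one side, so $D$ enters only through a logarithm.

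The lower bound uses the maxima of $m$ random linear forms from \cite{ZZQL}. There, $m$ is at most of order $n$. For $m\gg n$ such a function is minimized at the origin with high probability, so minimizing it is trivial. We show that smoothing displaces the minimum in a direction that takes almost $mn$ values to find.

Finally, we show that (\ref{source}) with $K\le n$ is nearly optimal, for up to exponentially many evaluations, among methods that observe only the random central differences of \cite{NPK} at feasible points.

\section{Smoothed functions and the variance of their increments}

Throughout, $F$ is convex and $L$-Lipschitz on all of $\R^n$ in the Euclidean norm, and $X\subset\{\|x\|\le D\}$ is a nonempty convex compact set. Let
\[
F_h(x)=\E F(x+\zeta),\qquad \Delta(x)=F_h(x)-F_h(x^*),
\]
where $x^*$ minimizes $F_h$ on $X$. For \emph{Gaussian smoothing}, $\zeta\sim\mathcal N(0,h^2I)$ and $\sigma=h$. For \emph{ball smoothing}, $\zeta$ is uniform in the ball of radius $h$ and $\sigma=h/\sqrt n$. In both cases $\nabla F_h(x)=\E\nabla F(x+\zeta)$. This gradient is $(nL/h)$-Lipschitz by the finite-difference formulas in \cite[Sec.~3]{NPK}. The letters $c$ and $C$ denote positive absolute constants.

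\begin{definition}
A method is a measurable, possibly randomized, rule that knows $X,L,h,\varepsilon$, obtains exact values of $F$ at adaptively chosen points of $\R^n$, and returns $\hat x\in X$. The complexity $N(\varepsilon)$ is the least $N$ such that, for every $X$ as above, some method with at most $N$ evaluations has $\mathbb P\{\Delta(\hat x)\le\varepsilon\}\ge2/3$ for every $F$ as above.
\end{definition}

Only evaluations are counted, not arithmetic operations. We treat the two kernels together by means of the following representation.

\begin{lemma}\label{map}
For either kernel there is a smooth map $\Gamma:\R^n\to\R^n$ that sends a standard normal vector to a vector distributed as $\zeta$ and satisfies
\[
\Big\|\frac{d}{dt}\Gamma(z+tu)\Big\|\le2\sigma,\qquad
\Big\|\frac{d^2}{dt^2}\Gamma(z+tu)\Big\|\le12\sigma
\]
for all $z$ and all unit vectors $u$.
\end{lemma}

\begin{proof}
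For the Gaussian kernel take $\Gamma(z)=hz$. For the ball take
\[
\Gamma(z)=hq(\|z\|)z,\qquad
q(r)^n=(2\pi)^{-n/2}\int_{\|y\|\le1}e^{-r^2\|y\|^2/2}\,dy.
\]
For standard normal $z$ we have $(rq(r))^n=\mathbb P\{\|z\|\le r\}$, so $\Gamma(z)$ is uniform in the ball. The function $q$ decreases, and $1\ge\sqrt n\,q(\sqrt n)\ge\sqrt{n/e}\,q(0)$. Hence $hq\le\sqrt e\,\sigma$.

Let $A$ and $V$ be the mean and variance of $\|z\|^2$ given $\|z\|\le r$, and put $\kappa=-q'/q$. Differentiation gives
\[
\kappa=\frac{A}{nr},\qquad r\kappa'=\kappa-\frac{V}{nr}.
\]
Since $A\le\min\{r^2,n\}$, both $\kappa$ and $r\kappa$ lie in $[0,1]$. A standard normal law conditioned on a convex set satisfies $\Var f\le\E\|\nabla f\|^2$ \cite{BL}. Thus $V\le4A$ and $|r\kappa'|\le3\kappa$.

The Jacobian of $\Gamma$ is symmetric, with eigenvalues $hq$ and $hq(1-r\kappa)$. This gives the first bound. For $r=\|z+tu\|$ we have $|\dot r|\le1$ and $0\le\ddot r\le1/r$. So the second derivative has norm at most
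\[
h(3|q'|+r|q''|)\le hq(3\kappa+r\kappa^2+|r\kappa'|)\le7\sqrt e\,\sigma\le12\sigma.
\]
\qed
\end{proof}

\begin{lemma}\label{variance}
(Variance of an increment). For all $x,y\in\R^n$,
\[
\Var\big(F(x+\zeta)-F(y+\zeta)\big)\le64L\sigma\min\{L\sigma,J\},
\]
where $J=F_h(x)+F_h(y)-2F_h(\frac{x+y}2)$. If $x\in X$ and $y=x^*$, then $J\le\Delta(x)$.
\end{lemma}

\begin{proof}
Put $\Psi(x,z)=F(x+\Gamma(z))$ and $W(z)=\Psi(x,z)-\Psi(y,z)$. For $0<t\le1$ let $\Psi_t$ and $W_t$ be their convolutions in $z$ with $\mathcal N(0,tI)$. It\^o's isometry for the martingale $W_{1-t}(B_t)$, where $B$ is a Brownian motion, gives
\begin{equation}\label{ito}
\Var W(z)=\int_0^1\E\|\nabla W_t(\sqrt{1-t}\,z)\|^2dt,\qquad z\sim\mathcal N(0,I).
\end{equation}
Since $W$ is $4L\sigma$-Lipschitz, the variance is at most $16L^2\sigma^2$.

The function $F$ is a supremum of affine functions with slopes $\|g\|\le L$. For each such $g$, Lemma \ref{map} shows that $\langle g,x+\Gamma(z)\rangle+6L\sigma\|z\|^2$ is convex in $(x,z)$. Therefore $\Psi+6L\sigma\|z\|^2$ is jointly convex, and so is $\Phi_t=\Psi_t+6L\sigma\|z\|^2$. For a unit vector $u$ and standard normal $z'$,
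\[
u^\top\nabla_z^2\Psi_t(x,z)u
=t^{-1/2}\,\E\big[\langle\nabla_z\Psi(x,z+\sqrt t z'),u\rangle\langle z',u\rangle\big]
\le2L\sigma t^{-1/2}.
\]
So $\nabla_z^2\Phi_t\preceq\beta_tI$ with $\beta_t=L\sigma(2t^{-1/2}+12)$. For any $w$,
\begin{align*}
2\Phi_t\big(\tfrac{x+y}2,z\big)&\le\Phi_t(x,z+w)+\Phi_t(y,z-w)\\
&\le\Phi_t(x,z)+\Phi_t(y,z)+\langle\nabla W_t(z),w\rangle+\beta_t\|w\|^2.
\end{align*}
Minimizing over $w$, we obtain
\[
\|\nabla W_t(z)\|^2\le4\beta_t\big[\Psi_t(x,z)+\Psi_t(y,z)-2\Psi_t(\tfrac{x+y}2,z)\big].
\]
Since $\E\Psi_t(\cdot,\sqrt{1-t}\,z)=F_h$, formula (\ref{ito}) yields $\Var W\le4J\int_0^1\beta_t\,dt=64L\sigma J$. The last assertion holds because $(x+x^*)/2\in X$. \qed
\end{proof}

\section{A stochastic center of gravity method for smoothed functions}

The classical center of gravity method discards a half-space at each step. With random gradients we only reduce its weight, using the function
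\[
\psi(u)=\tfrac12\big(\max\{0,1+u\}^2-1\big).
\]
It is convex and nondecreasing, and $\psi'$ is 1-Lipschitz. For $v\ge0$ we have
\begin{equation}\label{psi}
0\le\psi'(-v)\le1,\qquad \psi(-v)\le-\tfrac12\min\{v,1\}.
\end{equation}

\begin{lemma}\label{mass}
There is an absolute constant $\alpha>0$ such that $\E e^{-\alpha\psi(U)}\le1$ for every log-concave real random variable $U$ with mean zero.
\end{lemma}

\begin{proof}
Let $\nu=\E|U|$ and $U_+=\max\{U,0\}$, so that $\E U_+=\nu/2$. By Borell's moment comparison \cite{Borell}, $\E U^2\le B\nu^2$ and $\E U^4\le B\nu^4$ for an absolute $B\ge1$. Take $\alpha=1/(5000B^2)$.

Suppose $\nu\le32\sqrt B$. From $\psi(u)\ge u+u_+^2/2$ we get $\E\psi(U)\ge\nu^2/8$. From $|\psi(u)|\le|u|+u^2/2$ we get $\E\psi(U)^2\le514B^2\nu^2$. The claim follows from $e^{-v}\le1-v+v^2$, valid for $v\ge-1$.

Suppose $\nu>32\sqrt B$. The Paley--Zygmund inequality for $U_+$ gives $\mathbb P\{U\ge\nu/4\}\ge1/(16B)$. On this event $\psi(U)+1/2\ge32B$, and $\psi+1/2\ge0$ everywhere. Hence
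\[
\E e^{-\alpha\psi(U)}\le e^{\alpha/2}\Big(1-\frac{1-e^{-32B\alpha}}{16B}\Big)\le e^{\alpha/2}(1-\alpha)\le1.
\]
\qed
\end{proof}

For $0<\varepsilon\le LD$ set $S=\max\{L\sigma,\varepsilon\}$ and
\[
\eta=\frac1{256S},\quad
\theta=\frac{\varepsilon}{200LD},\quad
\delta=\frac{h\theta^2}{n^2},\quad
T=\Big\lceil\frac{6400\,nS}{\alpha\varepsilon}\ln\frac1\theta\Big\rceil.
\]
Starting from $\Sigma_0=0$, the method performs the following steps for $t=1,\dots,T$.
\begin{enumerate}
\item Let $x_t$ be the barycenter of the density on $X$ proportional to $e^{-\alpha\Sigma_{t-1}}$. Volume is taken in the affine hull of $X$.
\item Draw an independent copy $\zeta_t$ of $\zeta$. Let $g_t$ be the vector of forward difference quotients of $F$ at $x_t+\zeta_t$, with step $\delta$ along each coordinate axis.
\item Put $\Sigma_t(y)=\Sigma_{t-1}(y)+\psi(\eta\langle g_t,y-x_t\rangle)$.
\end{enumerate}
The output $\hat x$ is chosen uniformly at random from $x_1,\dots,x_T$.

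\begin{theorem}\label{upper}
(A fast rate without strong convexity). For either kernel, any $h>0$ and $0<\varepsilon\le LD$, the method gives $\Delta(\hat x)\le\varepsilon$ with probability at least $2/3$. Consequently,
\[
N(\varepsilon)\le(n+1)T\le Cn^2\Big(1+\frac{L\sigma}\varepsilon\Big)\ln\frac{200LD}\varepsilon.
\]
\end{theorem}

\begin{proof}
The density in step 1 is log-concave. Under it, $\eta\langle g_t,y-x_t\rangle$ is a centered log-concave variable for any fixed $g_t$. By Lemma \ref{mass}, the integral $\int_Xe^{-\alpha\Sigma_t}$ does not increase with $t$. The set $X_\theta=(1-\theta)x^*+\theta X\subset X$ has volume at least $\theta^n\operatorname{vol}X$. Jensen's inequality therefore gives
\begin{equation}\label{potential}
\frac1{\operatorname{vol}X_\theta}\int_{X_\theta}\Sigma_T(y)\,dy\ge-\frac n\alpha\ln\frac1\theta.
\end{equation}

Let us estimate one step, conditionally on the earlier ones. Almost surely $F$ is differentiable at $x_t+\zeta_t$. Put $e_t=g_t-\nabla F(x_t+\zeta_t)$. By convexity each coordinate of $e_t$ lies in $[0,2L]$. Its mean is the corresponding difference error for $F_h$, which is at most $nL\delta/(2h)$. Thus $\E\|e_t\|^2\le n^2L^2\delta/h=\theta^2L^2$.

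For $y\in X_\theta$, convexity and $\|y-x^*\|\le2\theta D$ give
\[
\langle g_t,y-x_t\rangle\le F(y+\zeta_t)-F(x_t+\zeta_t)+2D\|e_t\|\le W+\omega,
\]
where $W=F(x^*+\zeta_t)-F(x_t+\zeta_t)$ and $\omega=2\theta LD+2D\|e_t\|$. Write $\Delta_t=\Delta(x_t)$. Then $\E W=-\Delta_t$ and $(\E\omega^2)^{1/2}\le\varepsilon/50$. By Lemma \ref{variance}, $\Var W\le64S\min\{S,\Delta_t\}$. Expanding $\psi$ at $-\eta\Delta_t$ and using (\ref{psi}), we obtain
\begin{align*}
\E\psi(\eta\langle g_t,y-x_t\rangle)
&\le\psi(-\eta\Delta_t)+\eta\E\omega+\eta^2\Var W+\eta^2\E\omega^2\\
&\le-\frac\eta4\min\{S,\Delta_t\}+\frac{\eta\varepsilon}{25}.
\end{align*}
Take full expectations, sum over $t$, average over $X_\theta$, and compare with (\ref{potential}):
\[
\E\min\{S,\Delta(\hat x)\}\le\frac{4n\ln(1/\theta)}{\alpha\eta T}+\frac{4\varepsilon}{25}\le\frac{8\varepsilon}{25}.
\]
Since $S\ge\varepsilon$, Markov's inequality completes the proof. \qed
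\end{proof}

\begin{remark}
A bound on the expected error, as in (\ref{source}), costs only additional logarithms. Make $k=\lceil\ln(2LD/\varepsilon)\rceil$ independent runs. Suppose two outputs satisfy $\Delta(x)>2\max\{\Delta(y),\varepsilon\}$. Then $F(x+\zeta)-F(y+\zeta)$ has mean at least $\Delta(x)/2$ and, by Lemma \ref{variance}, variance at most $192S\Delta(x)$. A majority vote of $O(k)$ sample means, each of size $O(S/\varepsilon)$, therefore orders all such pairs correctly with probability at least $1-e^{-k}$. Compare all pairs in this way and return an output with the most wins. It beats every other output directly or through one intermediary, so its error is at most $4\varepsilon$ with probability at least $1-2e^{-k}$. The expected error is at most $6\varepsilon$, at the cost of $O((n^2k^2+k^3)S/\varepsilon)$ values.
\end{remark}

\section{A lower bound for arbitrary methods}

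Let $m\ge3$, let $a_1,\dots,a_m$ be independent $\mathcal N(0,I/n)$ vectors, and put
\[
H(x)=\max_i\langle a_i,x\rangle,\qquad \bar a=\frac1m\sum_ia_i,\qquad b_i=a_i-\bar a.
\]
The family $(b_i)$ is independent of $\bar a$, and $\E\|\bar a\|^2=1/m$. We show that values of $H$ reveal $\bar a$ slowly, while descent for the smoothed function requires knowing its direction.

\subsection{Information contained in exact values}

The next estimate, and the device of revealing the active index to obtain a product posterior, are essentially due to \cite{ZZQL}. We give a different proof, by a union bound over sequences of active indices, which covers all $m$.

\begin{lemma}\label{information}
Let a deterministic Borel strategy make $N$ adaptive queries $x_t$. Each answer consists of $H(x_t)$ and the least index attaining this maximum. If $u$ is a Borel function of the answers with $\|u\|\le1$, then
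\[
\E\langle\bar a,u\rangle^2\le\frac{12(N\ln m+m)}{m^2n}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by the answers. Put $g_i=\sqrt n\,a_i$, $g=(g_1,\dots,g_m)\in\R^{mn}$ and $\hat g=\E[g|\mathcal F]$.

The blocks $g_i$ are independent given $\mathcal F$. Indeed, an answer with value $v$ and index $j$ conditions block $j$ on $\langle a_j,x_t\rangle=v$. It restricts each other block separately, to $\langle a_i,x_t\rangle<v$ for $i<j$ and to $\langle a_i,x_t\rangle\le v$ for $i>j$. So each answer preserves the product form of the conditional law.

Let $\Pi$ be the orthogonal projection onto the span of $\hat g$ and the $m$ vectors that have $u$ in one block and zeros elsewhere. These $m+1$ vectors are Borel functions of the answers. Extend them, and the strategy, measurably to all answer sequences.

Fix $w\in\{1,\dots,m\}^N$. Run the strategy with the fictitious answers $(\langle a_{w_t},x_t\rangle,w_t)$, whether or not $w_t$ is active, and let $\Pi_w$ be the resulting projection. This run measures $N$ linear functionals of $g$, each determined by the earlier results. Append the $m+1$ spanning vectors as further measurements. After Gram--Schmidt orthogonalization, each new coordinate of $g$ is conditionally standard normal or zero. Hence
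\[
\E\exp(\|\Pi_wg\|^2/4)\le2^{(N+m+1)/2}.
\]
The true run coincides with one of the $m^N$ fictitious runs. By Jensen's inequality,
\[
\E\|\Pi g\|^2\le4\ln\big(m^N2^{(N+m+1)/2}\big)\le\Lambda:=6(N\ln m+m).
\]
Since $\hat g=\E[\Pi g|\mathcal F]$, we have $\E\|\hat g\|^2\le\Lambda$. Also $\sum_i\langle g_i,u\rangle^2\le\|\Pi g\|^2$.

Conditional independence gives $\E\langle\hat g_i,\hat g_j\rangle=\E\langle g_i,g_j\rangle=0$ for $i\ne j$, and it makes conditional variances additive. Therefore
\[
\E\Big\langle\sum_ig_i,u\Big\rangle^2
\le\E\Big\|\sum_i\hat g_i\Big\|^2+\sum_i\E\Var(\langle g_i,u\rangle|\mathcal F)\le2\Lambda.
\]
Division by $m^2n$ proves the lemma. \qed
\end{proof}

\subsection{Gradient and curvature of the smoothed function}

Let $s=\nabla H_h(0)$. Since $\nabla H$ depends only on the direction of its argument, $s$ is the same for both kernels and all $h$. It is the Steiner point of the convex hull of the $a_i$.

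\begin{lemma}\label{steiner}
We have $\E[s|\bar a]=\bar a$. If $\ln m\le\sqrt n$, then
\[
\E\|s-\bar a\|^2\le\frac{C\ln m}{m\sqrt n}.
\]
\end{lemma}

\begin{proof}
The vector $s-\bar a$ depends only on $(b_i)$ and has a rotation invariant law. This proves the first assertion and shows that $\E\|s-\bar a\|^2=\E\|s\|^2-1/m$.

Gaussian integration by parts and homogeneity give $s=n\,\E_u[H(u)u]$, with $u$ uniform on the unit sphere. Let $\varrho$ be the inner product of two independent copies of $u$. Then
\[
\E\|s\|^2=n\,\E[\varrho\,\phi(\varrho)],\qquad
\phi(t)=\E\big[\max_i\xi_i\cdot\max_i\xi_i'\big],
\]
where $(\xi_i,\xi_i')$, $i\le m$, are independent standard normal pairs with correlation $t$. By Gaussian interpolation, $\phi'(t)$ is the probability that both maxima occur at the same index.

Nelson's hypercontractive inequality \cite{Nelson} gives
\[
\mathbb P\{\xi\in A,\ \xi'\in A'\}\le\big(\mathbb P\{\xi\in A\}\,\mathbb P\{\xi'\in A'\}\big)^{1/(1+|t|)}.
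\]
Hence $\phi'(t)\le m\cdot m^{-2/(1+|t|)}\le m^{2|t|-1}$. Using $\E\varrho=0$, $\E\varrho^2=1/n$ and $e^v\le1+ve^v$, we get
\[
m\E\|s\|^2\le n\E\big[\varrho^2m^{2|\varrho|}\big]
\le1+2n\ln m\;\E\big[|\varrho|^3e^{2\sqrt n|\varrho|}\big]
\le1+\frac{C\ln m}{\sqrt n}.
\]
The last step uses $\mathbb P\{\sqrt n|\varrho|>v\}\le2e^{-v^2/2}$. \qed
\end{proof}

\begin{lemma}\label{norm}
Let $n\ge3$, $R=\sigma\sqrt n$ and $Q(x)=\E\|x+\zeta\|-\E\|\zeta\|$. For either kernel,
\[
\frac{\|x\|^2}{4R+2\|x\|}\le Q(x)\le\frac{\|x\|^2}R.
\]
\end{lemma}

\begin{proof}
Both kernels satisfy $\E\|\zeta\|\le R$ and $\E\|\zeta\|^{-1}\le2/R$. The upper bound follows from symmetry and the inequality
\[
\|x+\zeta\|-\|\zeta\|\le\frac{2\langle x,\zeta\rangle+\|x\|^2}{2\|\zeta\|}.
\]
If $x_\perp$ is the component of $x$ orthogonal to $\zeta$, then
\[
\frac{\|\zeta+x\|+\|\zeta-x\|}2-\|\zeta\|
\ge\sqrt{\|\zeta\|^2+\|x_\perp\|^2}-\|\zeta\|
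\ge\frac{\|x_\perp\|^2}{2\|\zeta\|+\|x\|}.
\]
The length and direction of $\zeta$ are independent, and $\E\|x_\perp\|^2\ge\|x\|^2/2$. Jensen's inequality gives the lower bound. \qed
\end{proof}

\subsection{The complexity of one smoothing stage}

\begin{theorem}\label{lower}
(Matching bounds for ball and Gaussian smoothing). There are absolute constants $c,C,M_0>0$ such that, if $M$ in (\ref{M}) satisfies $M_0\le M\le e^{c\sqrt n}$, then
\[
c\,\frac{nM}{(\ln M)^{3/2}}\le N(\varepsilon)\le C\,nM\ln\frac{200LD}\varepsilon.
\]
The lower bound holds for the ball $X=\{\|x\|\le D\}$.
\end{theorem}

\begin{proof}
The upper bound combines Theorem \ref{upper} with (\ref{source}) for $K=1$ and Markov's inequality.

For the lower bound, rescale $F$ and $\varepsilon$ so that $L=3$. Put
\[
c_1=10^{-8},\quad \gamma=\frac1{1600},\quad
m=\Big\lfloor\frac{c_1M}{\sqrt{\ln M}}\Big\rfloor,\quad \mu=\frac1{\sqrt m}.
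\]
A large $M_0$ makes both $m$ and $n$ large. It suffices to rule out methods with $N\le c_2mn/\ln m$, for a small absolute $c_2$. Fix the random seed of such a method and apply it to
\[
F(x)=H(x)+\lambda\|x\|,\qquad
\lambda=\begin{cases}0,&m\le n/2,\\ \sqrt{2\ln m/n},&m>n/2.\end{cases}
\]
Then $\nabla F_h(0)=s$, and the answers in Lemma \ref{information} determine the values of $F$. Consider the inequalities
\begin{equation}\label{events}
\max_i\|a_i\|\le2,\quad \|\bar a\|\ge\frac\mu2,\quad
\|s-\bar a\|\le\gamma\mu,\quad |\langle\bar a,\hat x\rangle|\le\gamma\mu\|\hat x\|.
\end{equation}
The first two fail with probabilities at most $me^{-n/2}$ and $C/n$. By Lemmas \ref{steiner} and \ref{information}, the last two fail with probabilities at most $C\ln m/(\gamma^2\sqrt n)$ and $12(c_2+1/n)/\gamma^2$. We choose $c,c_2,M_0$ so that the sum is below $0.1$ and $\lambda\le1$. On (\ref{events}) the function $F$ is 3-Lipschitz, and convexity of $H_h$ gives
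\begin{equation}\label{output}
F_h(\hat x)-F_h(0)\ge-2\gamma\mu\|\hat x\|+\lambda Q(\hat x).
\end{equation}

\emph{Case $m\le n/2$.} Let $a^\perp$ be the component of $\bar a$ orthogonal to all $b_i$. Given $(b_i)$, the variable $mn\|a^\perp\|^2$ is chi-square with at least $n/2$ degrees of freedom. So $\|a^\perp\|\ge\mu/2$ with probability at least $0.9$. For $x^0=-Da^\perp/\|a^\perp\|$ we have $F(x^0+\zeta)=F(\zeta)-D\|a^\perp\|$ identically. Together with (\ref{output}), this gives $\Delta(\hat x)\ge(1/2-2\gamma)\mu D$.

\emph{Case $m>n/2$.} Now $\lambda\ge\mu$. Put $r=\min\{D,\mu R/\lambda\}$. If the right side of (\ref{output}) is negative, Lemma \ref{norm} gives $\|\hat x\|(\lambda-4\gamma\mu)<8\gamma\mu R$, and hence $\|\hat x\|\le r$. So on (\ref{events}) we always have
\begin{equation}\label{output2}
F_h(\hat x)-F_h(0)\ge-2\gamma\mu r.
\end{equation}
For comparison take $x^0=-r\bar a/(100\|\bar a\|)\in X$, and let
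\[
Y=F_h(x^0)-F_h(0)-\langle s,x^0\rangle\ge0.
\]
For every fixed $p$,
\[
\E\max_i\langle b_i,p\rangle=\E\max_i\langle a_i,p\rangle=\lambda'\|p\|,
\]
where $0\le\lambda'\le\sqrt{2\ln m/n}=\lambda$. Since $x^0$ is independent of $(b_i)$, Lemmas \ref{steiner} and \ref{norm} yield
\[
\E[Y|\bar a]=(\lambda'+\lambda)Q(x^0)\le\frac{2\lambda r^2}{10^4R}\le\frac{\mu r}{5000}.
\]
Thus $Y\le\mu r/500$ with probability at least $0.9$. When this and (\ref{events}) hold,
\[
F_h(x^0)-F_h(0)\le-\frac{(1/2-\gamma)\mu r}{100}+\frac{\mu r}{500}\le-\frac{\mu r}{400}.
\]
By (\ref{output2}), $\Delta(\hat x)\ge\mu r/800$.

It remains to compare these errors with $\varepsilon$. In both cases $\mu D\ge\varepsilon/(3\sqrt{c_1})>800\varepsilon$. In the second case $M>2n$, so $3\sigma/\varepsilon>1$ and $M\le6n\sigma/\varepsilon$. Then also
\[
\frac{\mu^2R}\lambda=\frac{\sigma n}{m\sqrt{2\ln m}}
\ge\frac{\sigma n}{\sqrt2\,c_1M}\ge\frac{\varepsilon}{9c_1}>800\varepsilon.
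\]
Hence, for each seed, with probability at least $0.8$ the function $F$ is admissible and $\Delta(\hat x)>\varepsilon$. Averaging over the seed, we find one admissible $F$ on which the method fails with probability greater than $1/3$. \qed
\end{proof}

\begin{example}
Take ball smoothing with $L=D=h=1$, accuracy $\varepsilon=n^{-2}$ and large $n$. Estimate (\ref{source}) gives $O(n^5)$ values. By Theorem \ref{lower}, the true complexity is $n^{7/2}$ up to logarithms. Minimizing $F$ itself to the same accuracy costs $n^2$ up to logarithms \cite{Protasov,ZZQL}.
\end{example}

\section{A lower bound for stochastic finite-difference methods}

The method of Theorem \ref{upper} takes short differences around a perturbed point, whereas the method of \cite{NPK} centers its differences at the iterate. We now show that some change in the observations is necessary.

Let $y_1,\dots,y_N$ be independent directions, either all standard normal or all uniform on the unit sphere. A \emph{random-difference method} knows these directions and chooses $x_t\in X$ and $h_t>0$ adaptively, possibly at random. It observes $F$ only through
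\[
d_t=\frac{F(x_t+h_ty_t)-F(x_t-h_ty_t)}{2h_t},\qquad t=1,\dots,N,
\]
and returns any $\hat x\in X$. This class contains the schemes of \cite[Theorems 2, 3]{NPK}, with $N=KT$. It allows arbitrary step sizes, smoothing schedules, averaging and momentum, as long as the centers $x_t$ are feasible.

\begin{theorem}\label{differences}
(Random central differences). There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ and $n\le N\le e^{cn}$, and let $X$ be the ball of radius $D$ in the subspace of the first $\lceil n/2\rceil$ coordinates. For every random-difference method there is a convex $L$-Lipschitz $F$ such that, with probability at least $1/2$,
\[
F_h(\hat x)-\min_XF_h=F(\hat x)-\min_XF\ge\frac{cLD}{(\ln N)^{5/2}}\sqrt{\frac nN}
\qquad\text{for all }h>0.
\]
\end{theorem}

\begin{proof}
Take $L=3$ and write $x=(x',x'')$, so that $x''=0$ on $X$. Let $k$ be the least odd integer with $2^k\ge2N$. On the unit sphere of the $x''$-space define $P(u)=\langle\Xi,u^{\otimes k}\rangle$, where the tensor $\Xi$ has independent standard normal entries. This is the spherical $k$-spin field. It is odd, and $\E P(u)P(v)=\langle u,v\rangle^k$. Put
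\[
\tau=\frac1{20k^{5/2}\sqrt n},\qquad \omega^2=\frac{\tau^2n}{1000N}.
\]
Draw $b\sim\mathcal N(0,\omega^2I)$ independently, and define
\[
F(x)=\langle b,x'\rangle+G(x''),\qquad
G(p)=\|p\|\big(1+\tau P(p/\|p\|)\big),\quad G(0)=0.
\]

We first check admissibility. Since $\E(P(u)-P(v))^2\le k\|u-v\|^2$, the Sudakov--Fernique inequality gives $\E\max|P|=\E\max P\le\sqrt{kn}$. So $\tau k^2\max|P|\le1/2$ with probability at least $0.9$. On each great circle, $P$ is a trigonometric polynomial of degree at most $k$, and Bernstein's inequality gives $|P''|\le k^2\max|P|$. On this event $f=1+\tau P$ therefore satisfies $f+f''\ge0$. Thus $G$ is convex on every plane through the origin, and hence convex. Being sublinear and at most $\frac32\|p\|$, it is $\frac32$-Lipschitz. With probability at least $0.95$ we also have
\begin{equation}\label{slope}
\omega\sqrt n/2\le\|b\|\le\omega\sqrt n\le1.
\end{equation}
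On both events $F$ is convex and 3-Lipschitz.

Put $u_t=y_t''/\|y_t''\|$. Whatever $x_t\in X$ and $h_t$ are chosen,
\[
d_t=\langle b,y_t'\rangle+\tau\|y_t''\|P(u_t).
\]
For small $c$, concentration on the sphere and a union bound show that, with probability at least $0.95$,
\[
\|y_t'\|\le2\|y_t''\|\quad\text{for all }t,\qquad
|\langle u_j,u_t\rangle|\le\tfrac12\quad\text{for all }j\ne t.
\]
Fix such directions and the seed of the method. The covariance matrix of $(P(u_t))_t$ is at least $(1-N2^{-k})I\succeq I/2$. The observations form a linear Gaussian model for $b$, with posterior covariance $(\omega^{-2}I+A)^{-1}\preceq\omega^2I$, where
\[
0\preceq A\preceq\frac2{\tau^2}\sum_t\frac{y_t'(y_t')^\top}{\|y_t''\|^2},
\qquad \operatorname{tr}A\le\frac{8N}{\tau^2}.
\]
The posterior mean $\hat b$ satisfies
\[
\E\|\hat b\|^2=\operatorname{tr}\big[\omega^2I-(\omega^{-2}I+A)^{-1}\big]
\le\omega^4\operatorname{tr}A\le0.008\,\omega^2n.
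\]
Hence $\E\langle b,\hat x'\rangle^2\le D^2\omega^2(0.008n+1)\le0.01D^2\omega^2n$ for $n\ge500$. So $|\langle b,\hat x'\rangle|\le D\omega\sqrt n/4$ with probability at least $0.84$.

On $X$, both $F$ and $F_h$ equal $\langle b,x'\rangle$ plus a constant. Their common error is $\langle b,\hat x'\rangle+D\|b\|$. All the events above hold together with probability at least $0.64$. By (\ref{slope}), the error is then at least
\[
\frac{D\omega\sqrt n}4=\frac{D}{80\sqrt{1000}\,k^{5/2}}\sqrt{\frac nN}.
\]
Since $k=O(\ln N)$, averaging over $F$ completes the proof. \qed
\end{proof}

\section{Conclusions}

For convex Lipschitz functions and $M_0\le M\le e^{c\sqrt n}$, one stage of successive smoothing costs $nM$ exact values, up to logarithms. In this range the estimate of \cite{NPK} with $K\le n$ is nearly optimal among all methods down to accuracy of order
\[
\min\{LD/\sqrt n,\ LD^2/(n\sigma)\}.
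\]
Below that accuracy the optimal cost is $n^2(1+L\sigma/\varepsilon)$. On general convex feasible sets, and within the range of Theorem \ref{differences}, random central differences at feasible points cannot deliver this improvement. The exact logarithmic factors, and the complexity for $M>e^{c\sqrt n}$, remain open.

\end{document}
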